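\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear]{natbib}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Saturating Stable Matchings for Almost All Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I ask when a fixed bipartite graph has a saturating stable matching with high probability under independent, uniformly random preferences. With $n$ agents on each side, minimum degree $n/2+(1/2+\varepsilon)\ln^2 n$ is enough, and the coefficient $1/2$ of $\ln^2 n$ is best possible. This follows from a sharp degree-sum condition that allows $o(n)$ extra agents on one side. I also find a sharp threshold for connected, balanced markets with a fixed number $q\geq 2$ of compatibility classes, when all classes and agent types have linear size. In these markets a surplus of order $n^{(q-2)/(q-1)}(\ln n)^{2/(q-1)}$ in Hall's condition suffices, and a chain of classes needs that much.
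\end{abstract}

\section{Introduction}

A two-sided market can be drawn as a bipartite graph on vertex sets $X$ and $Y$, with an edge for each mutually acceptable pair. A matching is \emph{$X$-saturating} if it covers $X$, and \emph{perfect} if it covers both sides. Once each vertex ranks its neighbors, a matching is \emph{stable} if no edge is preferred to the matching by both of its endpoints. The theorem of \citet{hall} decides whether a saturating matching exists, and \citet{gs} show how to find a stable one.

\citet{maaz} asks which graphs have a saturating stable matching for \emph{all} preferences. This is a severe requirement. A connected graph with $|X|=|Y|$ has to be complete (see also \citealp{sumner}). In the residency market of \citet{mp}, where positions have a language and some students speak only that language, there must be as many English positions as English speakers, bilingual students included.\footnote{The general criterion in Theorem 1 of \citet{maaz} is sufficient but not necessary. If $N(x_1)=\{y_1,y_2,y_3\}$, $N(x_2)=\{y_1,y_2\}$, $N(x_3)=\{y_3,y_4\}$ and $N(x_4)=\{y_3,y_5\}$, then every maximal matching saturates $X$, although $x_1$ meets neither condition of that theorem. The two statements quoted here remain true, and my proofs use neither.}

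Another line of work draws both the graph and the preferences at random. Following \citet{kmq}, \citet{ps} show that with $n$ vertices per side, a perfect stable matching appears at average degree $\ln^2 n$; see also \citet{pittel}. They also treat sides of sizes $n$ and $n+r$ with $r=o(n)$, where the threshold is asymptotic to $\ln n\cdot\ln\frac{n+r}{r+1}$. Random graphs, however, lack the bottlenecks that language requirements create. \citet{menzel} and \citet{abz} allow heterogeneous agents, but with bounded ratios between their a priori scores, which rules out incompatible pairs.

A market designer usually knows who is eligible for what, and does not know the rankings. So I keep the graph fixed and ask: how far beyond Hall's condition must it go for its stable matchings to be saturating under \emph{almost all} preferences?

Theorem \ref{main} answers this for degree conditions in the style of \citet{dirac} and \citet{ore}. With $n$ vertices per side, a perfect matching is forced by minimum degree $n/2$. A perfect stable matching for almost all preferences is forced by an additional $(\frac12+o(1))\ln^2 n$, and by no less. Theorem \ref{classes} answers it for each connected, balanced market with a fixed number of languages, provided that all groups of positions and students have linear size. The surplus over Hall's condition that such markets can require has order $\ln^2 n$ for two languages, but $\sqrt n\ln n$ for three. The main tool is a switching inequality, Lemma \ref{switch}, which holds in every bipartite graph.

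\section{Main result}

Let $G=(X+Y,E)$ be a bipartite graph with $|X|=n$. Write $N(\cdot)$ for neighborhoods, and SM for stable matching. Each vertex ranks its neighbors uniformly at random, independently of the others, and prefers any neighbor to being unmatched. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$, along any sequence of graphs meeting the stated hypotheses.

To generate the preferences, give each edge $xy$ two independent uniform \emph{scores} in $(0,1)$. Vertex $x$ gives $y$ the score $u_{xy}$, vertex $y$ gives $x$ the score $v_{xy}$, and lower scores are better. I ignore ties, which have probability zero. Given a matching, let $a_x$ be the score that $x\in X$ gives its partner, with $a_x=1$ if $x$ is unmatched. For any vector $z$, write $z(S)=\sum_{i\in S}z_i$.

I use two classical facts. First, deferred acceptance with $X$ proposing returns the $X$-optimal SM, and a vertex of $Y$ that it leaves unmatched has received no proposal \citep{gs}. The second is the following.

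\begin{theorem*}[\citealp{mw,gsoto}]
In a bipartite graph with strict preferences, all SMs match the same set of vertices.
\end{theorem*}

The condition of interest, for a given $m\geq 0$, is
\begin{equation}\label{ore}
\deg(x)+\deg(y)\geq n+m\quad\text{for all nonadjacent }x\in X,\ y\in Y.
\end{equation}

The first lemma says that a vertex is unlikely to be unmatched while many of its competitors have partners that they rank highly.

\begin{lemma}\label{switch}
Let $G$ be any bipartite graph. Fix $x_0\in X$, $S\subseteq X\setminus\{x_0\}$, a real $\theta>0$ and an integer $j\geq1$. Let $\cE$ be the event that, in the $X$-optimal SM,
\begin{itemize}
\item $x_0$ is unmatched,
\item $a(S)\leq\theta$, and
\item at least $(j+1)(\theta+1)$ vertices of $S$ are matched into $N(x_0)$.
\end{itemize}
Then $\Pr(\cE)\leq 8je^{-j}$. If $j\geq\theta$, then also $\Ex[\one_{\cE}\,e^{-a(S)}]\leq 8je^{-j-\theta}$.
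\end{lemma}

\begin{proof}
Let $M$ be the $X$-optimal SM and put $t=j/\theta$. Enlarge the probability space by independent exponential variables $w_x$ of rate $t$, one for each $x\in S$. Let $\cD$ be the event that $\cE$ holds and $w_x>a_x$ for all $x\in S$. Then
\[
\Pr(\cD)=\Ex[\one_{\cE}\,e^{-ta(S)}].
\]

For each outcome $\omega$, build a market $G^*(\omega)$ from $G-x_0$ by attaching pendant vertices. Each $y\in N(x_0)$ gets a pendant neighbor $y^*$, to which it gives the score $v_{x_0y}$. Each $x\in S$ with $w_x<1$ gets a pendant neighbor $x^*$, to which it gives the score $w_x$.

If $\omega\in\cD$, then $M$ is stable in $G^*(\omega)$. Indeed, every $y\in N(x_0)$ has a partner that it prefers to the unmatched vertex $x_0$, and hence to $y^*$. A matched $x\in S$ has $a_x<w_x$. An unmatched $x\in S$ has $w_x>1$, so it has no pendant neighbor.

\emph{The switch.} Fix a matching $K$ of $j$ edges between $S$ and $N(x_0)$, and let $\cD_K=\cD\cap\{K\subseteq M\}$. Define a map $\sigma_K$ on $\cD_K$ as follows. For each $xy\in K$, exchange $v_{xy}$ with $v_{x_0y}$, and replace $(u,w)=(u_{xy},w_x)$ by
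\[
(u',w')=\bigl(1-(1-u)e^{-t(w-u)},\ u\bigr).
\]
This is a bijection from $\{0<u<1,\ w>u\}$ to $\{0<w'<u'<1\}$. Its Jacobian has absolute value $t(1-u)e^{-t(w-u)}$, so
\[
te^{-tw'}\,du'\,dw'=t(1-u)\cdot te^{-tw}\,du\,dw.
\]
Thus $\sigma_K$ is injective, and
\begin{equation}\label{jac}
\Pr(\sigma_K(\cD_K))=\Ex\Bigl[\one_{\cD_K}\prod_{xy\in K}t(1-a_x)\Bigr].
\end{equation}

\emph{Undoing the switch.} Let $\omega\in\cD_K$ and $\omega'=\sigma_K(\omega)$. Form $M'$ from $M$ by replacing each $xy\in K$ with $xx^*$ and $y^*y$. Under $\omega'$ and $M'$, every vertex of $G-x_0$ gives its partner the same score as before, or is unmatched as before. An edge $xy\in K$ does not block $M'$, because $u'>w'$. Every other edge outside $M'$ has unchanged scores and did not block $M$. So $M'$ is stable in $G^*(\omega')$.

By the McVitie--Wilson theorem, the set of matched pendant vertices is therefore determined by $\omega'$ alone. This set identifies the $2j$ endpoints of $K$. Hence an outcome lies in $\sigma_K(\cD_K)$ for at most $j!$ choices of $K$, and the sum of \eqref{jac} over all $K$ is at most $j!$.

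\emph{Counting switches.} On $\cD$, give each edge $xy\in M$ between $S$ and $N(x_0)$ the weight $1-a_x\leq1$. The total weight is at least $(j+1)(\theta+1)-\theta>j\theta+j$. Choosing $j$ distinct edges one at a time shows that the sum of $\prod_{xy\in K}(1-a_x)$ over the available $K\subseteq M$ is at least $(j\theta)^j/j!$. Since $t\theta=j$, we obtain $\Pr(\cD)\,j^{2j}/j!\leq j!$. The bound $j!\leq e\sqrt j\,(j/e)^j$ now gives
\[
\Ex[\one_{\cE}\,e^{-ta(S)}]\leq 8je^{-2j}.
\]
On $\cE$ we have $e^{-ta(S)}\geq e^{-j}$, which proves the first claim. If $t\geq1$, we also have $e^{-ta(S)}\geq e^{-a(S)}e^{\theta-j}$ on $\cE$, which proves the second.
\end{proof}

\begin{lemma}\label{delete}
If $y\in Y$ is unmatched, then $G$ and $G-y$ have the same $X$-optimal SM. For every event $\cE$ determined by the scores in $G-y$,
\[
\Pr(\cE\text{ holds and $y$ is unmatched in }G)\leq\Ex[\one_{\cE}\,e^{-a(N(y))}],
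\]
where $a$ refers to the $X$-optimal SM of $G-y$. In particular, the probability that $y$ is unmatched and $a(N(y))>\theta$ in the $X$-optimal SM of $G$ is at most $e^{-\theta}$.
\end{lemma}

\begin{proof}
An unmatched $y$ receives no proposal, so deferred acceptance runs identically on $G$ and $G-y$. Stability then requires $u_{xy}>a_x$ for every $x\in N(y)$. Given the scores in $G-y$, this has probability $\prod_{x\in N(y)}(1-a_x)\leq e^{-a(N(y))}$.
\end{proof}

These two lemmas will give sufficiency. The extremal graphs are the compatibility markets of \citet{maaz}, except that I do not require each class to have a vertex exclusive to it. In a \emph{class market}, $Y$ is partitioned into nonempty classes $B_1,\dots,B_q$ of sizes $b_1,\dots,b_q$. Each $x\in X$ has a \emph{type}, a nonempty set $s_x\subseteq[q]=\{1,\dots,q\}$, and $N(x)=\bigcup_{i\in s_x}B_i$. Let $X_s$ be the set of vertices of type $s$, let $n_s=|X_s|$, and let $A_i=N(B_i)$. The letter $s$ always ranges over the types that occur.

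Put $F(z)=\int_0^1e^{-zv}\,dv=(1-e^{-z})/z$. Given a matching in a class market, let $\alpha_i$ be $a(A_i)$ rounded down to a multiple of $1/n$. For $Q\subseteq[q]$, define
\[
\beta_i=b_iF(\alpha_i),\qquad \lambda_i=b_ie^{-\alpha_i},\qquad
\gamma_{s,Q}=\frac{\beta(s\cap Q)}{\beta(s)}\bigl(1-e^{-\beta(s)}\bigr).
\]
Let $\ell_i$ count the unmatched vertices of $B_i$, and let $T_{s,Q}$ count the vertices of $X_s$ matched into $\bigcup_{i\in Q}B_i$.

\begin{lemma}\label{typical}
For each fixed $q$ there is a constant $C$ such that the following holds with $\Delta(z)=C(\sqrt{z\ln n}+\ln n)$. In a class market with $q$ classes and $|Y|\leq2n$, whp every SM satisfies, for all $i$, $s$ and $Q$,
\begin{enumerate}
\item[(i)] $|\ell_i-\lambda_i|\leq\Delta(\lambda_i)$,
\item[(ii)] $|T_{s,Q}-n_s\gamma_{s,Q}|\leq\Delta\bigl(n_s\gamma_{s,Q}(1-\gamma_{s,Q})\bigr)$,
\item[(iii)] $\beta(s)\,a(X_s)\leq n_s+\Delta(n_s)$.
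\end{enumerate}
\end{lemma}

Call an SM \emph{typical} if it satisfies (i)--(iii). The proof bounds the expected number of atypical SMs. It starts from the integral formula of \citet{knuth} and integrates out one side as in \citet{pittel}.

\begin{proof}
Fix one of the at most $(n^2+1)^q$ possible vectors $\alpha$. This fixes $\beta$ and $\lambda$.

Consider the following reference experiment, in which all choices are independent. Each $x$ draws an exponential variable $\xi_x$ of rate $\beta(s_x)$ and sets $a_x=\min(\xi_x,1)$. If $\xi_x<1$, it picks a class $\phi(x)=i\in s_x$ with probability $\beta_i/\beta(s_x)$; otherwise $\phi(x)=0$. Each $\ell_i$ is Poisson with mean $\lambda_i$. Here $T_{s,Q}=|\{x\in X_s:\phi(x)\in Q\}|$ is binomial with parameters $n_s$ and $\gamma_{s,Q}$, and $\beta(s)a(X_s)$ is at most a sum of $n_s$ independent standard exponentials. By Bernstein's inequality, we can choose $C=C(q)$ so that (i)--(iii) all hold in this experiment with probability at least $1-n^{-3q}$.

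Return to the market. Fix an assignment $\phi$ of each $x$ to a class in $s_x$, or to $0$ for unmatched, with $p_i\leq b_i$ vertices assigned to class $i$. Then $\ell_i=b_i-p_i$, and exactly $\prod_i b_i!/\ell_i!$ matchings induce $\phi$. Fix one of them and condition on its scores $a_x$.

The events that no blocking edge meets $y$ are now independent over $y\in Y$. For an unmatched $y\in B_i$, this event has probability at most $e^{-a(A_i)}$. For $y\in B_i$ matched to $x$, it has probability
\[
\int_0^1\prod_{x'\in A_i\setminus\{x\}}(1-a_{x'}v)\,dv\leq F\bigl(a(A_i)-a_x\bigr).
\]
Write $Z=a(A_i)$. We have $-(\ln F)'(z)=1/z-1/(e^z-1)\leq\min(1/2,1/z)$, which is at most $2/Z$ for $z\in[Z-a_x,Z]$. Therefore $F(Z-a_x)\leq e^{2a_x/Z}F(Z)$. The scores $a_x$ of the vertices matched into $B_i$ sum to at most $Z$, and $F$ is decreasing. So, for scores that give the vector $\alpha$, the conditional probability of stability is at most
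\[
e^{2q}\prod_i e^{-\ell_i\alpha_i}F(\alpha_i)^{p_i}.
\]

Since $\alpha_i\beta_i=b_i-\lambda_i$, we have the identity
\[
\frac{b_i!}{\ell_i!}\,e^{-\ell_i\alpha_i}F(\alpha_i)^{p_i}
=\frac{b_i!\,e^{b_i}}{b_i^{b_i}}\cdot\frac{\lambda_i^{\ell_i}e^{-\lambda_i}}{\ell_i!}\cdot\beta_i^{p_i}e^{-\alpha_i\beta_i}.
\]
The first factor on the right is $O(\sqrt n)$. Also $\sum_i\beta_i\leq2n$, so
\[
\sum_i\alpha_i\beta_i\geq\sum_i a(A_i)\beta_i-2=\sum_x a_x\beta(s_x)-2.
\]
Hence the expected number of SMs with vector $\alpha$ and assignment $\phi$ has a density, with respect to the scores $a_x$ of the matched vertices, of at most
\[
O(n^{q/2})\ \prod_i\frac{\lambda_i^{\ell_i}e^{-\lambda_i}}{\ell_i!}
\prod_{\phi(x)\neq0}\beta_{\phi(x)}e^{-a_x\beta(s_x)}
\prod_{\phi(x)=0}e^{-\beta(s_x)}.
\]
Apart from the factor $O(n^{q/2})$, this is the density of $(\phi,a,\ell)$ in the reference experiment. Sum and integrate over the atypical outcomes, and then sum over $\alpha$. The expected number of atypical SMs is $O(n^{q/2}\cdot n^{-3q}\cdot n^{2q})=o(1)$.
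\end{proof}

Let $k_s$ count the unmatched vertices of $X_s$, and put $\kappa_s=n_se^{-\beta(s)}$. Since $\Delta(z)\leq z/2+O(\ln n)$, part (i) and part (ii) with $Q=[q]$ show that every typical SM has
\begin{equation}\label{rough}
|\ell_i-\lambda_i|\leq\lambda_i/2+O(\ln n),\qquad |k_s-\kappa_s|\leq\kappa_s/2+O(\ln n).
\end{equation}

The threshold for condition \eqref{ore} can now be located.

\begin{theorem}\label{main}
Fix $0<\varepsilon<1$. Let $|X|=n$ and $|Y|=n+r$ with $0\leq r=o(n)$, and put $L=\ln\frac{n+r}{r+1}$.
\begin{enumerate}
\item[(a)] If $G$ satisfies \eqref{ore} with $m\geq(1+\varepsilon)L\ln n$, then whp every SM is $X$-saturating.
\item[(b)] For every integer $0\leq m\leq(1-\varepsilon)L\ln n$, there is a graph satisfying \eqref{ore} in which whp no SM is $X$-saturating.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $L\to\infty$ and $L\leq\ln n$.

(a) It is enough to consider the $X$-optimal SM $M$. Take a real $\theta>0$ and an integer $j\geq\theta$ with $(j+1)(\theta+1)\leq m$.

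Suppose that $x\in X$ and $y\in Y$ are both unmatched. Then they are nonadjacent, and all of their neighbors are matched. Of the at most $n-1$ edges of $M$, exactly $\deg(x)$ meet $N(x)$ and exactly $\deg(y)$ meet $N(y)$. By \eqref{ore}, more than $m$ edges meet both. If also $a(N(y))\leq\theta$, then the event of Lemma \ref{switch} holds in $G-y$, with $x_0=x$ and $S=N(y)$. Lemmas \ref{switch} and \ref{delete} therefore give
\[
\Pr(x\text{ and }y\text{ are unmatched and }a(N(y))\leq\theta)\leq8je^{-j-\theta}.
\]
Sum over $x$, and use Lemma \ref{delete} for the case $a(N(y))>\theta$. The probability that $X$ is not saturated and a given $y$ is unmatched is at most $e^{-\theta}(1+8jne^{-j})$. When $X$ is not saturated, at least $r+1$ of the $n+r$ vertices of $Y$ are unmatched. Hence
\begin{equation}\label{explicit}
\Pr(X\text{ is not saturated})\leq e^{L-\theta}\bigl(1+8jne^{-j}\bigr).
\end{equation}
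Choose $\delta>0$ with $(1+\delta)^2<1+\varepsilon$, and take $\theta=(1+\delta)L$ and $j=\lceil(1+\delta)\ln n\rceil$. These values are admissible for large $n$, and they make \eqref{explicit} tend to zero.

(b) Take the class market with two classes and
\[
n_{\{1\}}=\Bigl\lfloor\frac{n-m}2\Bigr\rfloor,\quad n_{\{1,2\}}=n-n_{\{1\}},\quad b_1=n_{\{1\}}+m,\quad b_2=n+r-b_1.
\]
All four numbers are $(1+o(1))n/2$. The nonadjacent pairs are those in $X_{\{1\}}\times B_2$, and their degree sum is $b_1+n_{\{1,2\}}=n+m$.

Suppose that a typical SM saturates $X$. Since $k_{\{1\}}=0$, \eqref{rough} gives $\beta_1\geq(1-o(1))\ln n$. Since $\ell_2\leq r$, it also gives
\[
\alpha_2\geq\ln\frac{n}{r+\ln n}-O(1)=(1-o(1))L.
\]
(For the last equality, treat $r\geq\ln n$ and $r<\ln n$ separately.) Thus $\beta_2\leq b_2/\alpha_2\leq(1+o(1))n/(2L)$, and
\[
n_{\{1,2\}}\,\gamma_{\{1,2\},\{1\}}=(1+o(1))\,\frac n2\cdot\frac{\beta_1}{\beta_1+\beta_2}\geq(1-o(1))L\ln n.
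\]
By (ii) and $L\to\infty$, at least $(1-o(1))L\ln n>m$ vertices of type $\{1,2\}$ are matched into $B_1$. This leaves too few vertices of $B_1$ for $X_{\{1\}}$, a contradiction. Lemma \ref{typical} completes the proof.
\end{proof}

\subsection{Equivalent statements}

All preference instances on $G$ are equally likely, so Theorem \ref{main} is a counting statement: in part (a), the instances that leave a vertex of $X$ unmatched form a vanishing fraction of all instances. By the McVitie--Wilson theorem, ``every SM'' can be replaced by ``some SM'', or by the output of deferred acceptance with either side proposing. The same applies to the results below.

\section{Applications}

\subsection{Demonstrative examples}

Read the graph in Theorem \ref{main}(b), with $r=0$, as a residency market. The classes are the English and the French positions. About half of the students speak only English, and the rest are bilingual. The English positions outnumber the English-only students by $m$.

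A perfect matching exists as soon as $m\geq0$. No value of $m$ with $b_1<n$ works for all preferences, since any one English-only student is left out when $b_1$ other students and the English positions rank each other first in pairs. For almost all preferences, the threshold is $m\sim\ln^2n$. If we add $r=\lfloor\sqrt n\rfloor$ French positions, it drops to $\frac12\ln^2 n$.

The bound \eqref{explicit} also applies at a fixed size. Take $n=10^6$, $r=0$, $\theta=19$ and $j=20$, so that $m=420$ is admissible. Every graph of this size with minimum degree at least $500{,}210$ has a perfect SM in more than $99\%$ of its preference instances.

\subsection{Perfect matchings}

For balanced graphs, Theorem \ref{main} gives the minimum degree threshold up to its second-order term.

\begin{cor}
Fix $0<\varepsilon<1/2$ and let $|X|=|Y|=n$. If $G$ has minimum degree at least $\frac n2+(\frac12+\varepsilon)\ln^2n$, then whp every SM is perfect. There are graphs of minimum degree at least $\frac n2+(\frac12-\varepsilon)\ln^2n$ in which whp no SM is perfect.
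\end{cor}

\begin{proof}
Here $L=\ln n$, so the first claim follows from Theorem \ref{main}(a). For the second, the graph in Theorem \ref{main}(b) has minimum degree $\lfloor(n+m)/2\rfloor$. Take $m=\lfloor(1-\varepsilon)\ln^2n\rfloor$.
\end{proof}

\subsection{Matching with compatibility constraints}

A market with several languages may be far from satisfying \eqref{ore}. I now give a threshold that applies to each such market individually.

Fix $q\geq2$ and $c>0$. Call a class market with $q$ classes \emph{$c$-thick} if it is connected, $|X|=|Y|=n$, and every class and every type that occurs has at least $cn$ vertices. By connectedness, each nonempty proper subset $Q\subset[q]$ has a \emph{crossing} type, one that meets both $Q$ and its complement. The \emph{Hall surplus} of the market is
\[
h=\min_{\emptyset\neq Q\subsetneq[q]}\Bigl(b(Q)-\sum_{s\subseteq Q}n_s\Bigr).
\]

If $h\geq1$, there are positive weights $\pi_1,\dots,\pi_q$ such that
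\begin{equation}\label{scale}
\sum_{s\ni i}n_s\frac{\pi_i}{\pi(s)}=b_i\qquad\text{for all }i.
\end{equation}
This is a standard fact of matrix scaling \citep{sinkhorn,brualdi}.\footnote{The function $\sum_s n_s\ln\sum_{i\in s}e^{z_i}-\sum_i b_iz_i$ is unchanged by adding a constant to all $z_i$. It is at least $\sum_s n_s\max_{i\in s}z_i-\sum_i b_iz_i$, which is at least $h(\max z-\min z)$ by integration over the level sets of $z$. So it has a minimizer, and there $\pi_i=e^{z_i}$ solves \eqref{scale}.} Fix such weights and define
\[
\Lambda=\min_{s,\,i}\frac{b_i\,\pi(s)}{\pi_i},
\]
where the minimum includes the pairs with $i\notin s$. If $h\leq0$, put $\Lambda=0$.

Giving each edge between $X_s$ and $B_i$ the weight $\pi_i/(b_i\pi(s))$ makes the adjacency matrix doubly stochastic. So $1/\Lambda$ is the largest weight that this formula assigns to any pair, compatible or not. \citet{abz} use the doubly stochastic scaling to describe ranks in complete markets with bounded score ratios. Here it decides whether anyone is unmatched.

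To compare a typical SM with these weights, put $\rho_i=\beta_i/\pi_i$. For a fixed $\eta>0$, call a nonempty proper subset $Q\subset[q]$ a \emph{gap} if $\rho_{i'}\geq(1+\eta)\rho_i$ whenever $i\in Q$ and $i'\notin Q$. Implied constants below may depend on $q$, $c$ and $\eta$.

\begin{lemma}\label{gap}
There is a constant $c'=c'(q,c,\eta)>0$ such that, in a $c$-thick market with $h\geq1$, every gap $Q$ of a typical SM satisfies
\[
\ell(Q)\geq c'\max\{\Lambda,\ n\beta_{\min}/\beta_{\max}\}-O(\ln n).
\]
\end{lemma}

\begin{proof}
For each type, put $g_s=\pi(s\cap Q)/\pi(s)$, $g'_s=\beta(s\cap Q)/\beta(s)$ and $\gamma_s=\gamma_{s,Q}$. Since $Q$ is a gap,
\[
(1+\eta)\,g'_s(1-g_s)\leq g_s(1-g'_s).
\]
Hence $\gamma_s\leq g'_s\leq g_s$, and the displayed inequality remains true with $\gamma_s$ in place of $g'_s$. Let $V_s=n_sg_s(1-\gamma_s)$. Then $V_s\geq n_s\gamma_s(1-\gamma_s)$, and
\[
n_s(g_s-\gamma_s)=V_s-n_s\gamma_s(1-g_s)\geq\frac{\eta}{1+\eta}V_s.
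\]
Summing \eqref{scale} over $Q$ gives $b(Q)=\sum_sn_sg_s$. So by (ii),
\begin{align*}
\ell(Q)=\sum_s(n_sg_s-T_{s,Q})&\geq\sum_s\Bigl(\frac{\eta}{1+\eta}V_s-\Delta(V_s)\Bigr)\\
&\geq\frac{\eta}{2(1+\eta)}\sum_sV_s-O(\ln n).
\end{align*}
For a crossing type $s$,
\[
V_s\geq cn\max\{g_s(1-g_s),\ g'_s(1-g'_s)\}\geq\frac{cn}{2q}\max\Bigl\{\frac{\pi_{\min}}{\pi_{\max}},\ \frac{\beta_{\min}}{\beta_{\max}}\Bigr\}.
\]
Finally, \eqref{scale} for a class of smallest weight gives $cn\leq n\pi_{\min}/\min_s\pi(s)$. Therefore $\Lambda\leq n\pi_{\min}/(c\pi_{\max})$, and the lemma follows.
\end{proof}

\begin{theorem}\label{classes}
Fix $q\geq2$, $c>0$ and $0<\varepsilon<1$, and consider a $c$-thick market with $q$ classes. If $\Lambda\geq(1+\varepsilon)\ln^2n$, then whp every SM is perfect. If $\Lambda\leq(1-\varepsilon)\ln^2n$, then whp no SM is perfect.
\end{theorem}

\begin{proof}
When $h\geq1$, the identity $1/F(\alpha_i)=b_i/\beta_i$ gives, for all $s$ and $i$,
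\begin{equation}\label{compare}
\frac{\rho_{\min}}{\rho_i}\cdot\frac{b_i\pi(s)}{\pi_i}\ \leq\ \frac{\beta(s)}{F(\alpha_i)}\ \leq\ \frac{\rho_{\max}}{\rho_i}\cdot\frac{b_i\pi(s)}{\pi_i}.
\end{equation}

Suppose first that $\Lambda\geq(1+\varepsilon)\ln^2n$. Choose $\eta>0$ with $(1+\eta)^{q+1}(1+3\eta)<1+\varepsilon$. Let $M$ be the $X$-optimal SM. By Lemmas \ref{delete} and \ref{typical}, whp $M$ is typical and every unmatched $y\in Y$ has $a(N(y))\leq(1+\eta)\ln n$. Assume both.

Gaps are initial segments of the classes in increasing order of $\rho_i$. Let $Q_0$ be the smallest gap, or $[q]$ if there is none. Then $\rho_i\leq(1+\eta)^q\rho_{\min}$ for $i\in Q_0$, so \eqref{compare} gives $\beta(s)\geq(1+\eta)^{-q}\Lambda F(\alpha_i)$ for these $i$ and all $s$. Consequently, if some $i\in Q_0$ has $\alpha_i\leq(1+\eta)\ln n$, then for large $n$
\begin{equation}\label{rich}
\beta(s)\geq(1+3\eta)\ln n\quad\text{and}\quad k_s=O(\ln n)\qquad\text{for all }s,
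\end{equation}
where the second statement comes from \eqref{rough}.

If $Q_0$ were a gap, Lemma \ref{gap} would give $\ell(Q_0)=\Omega(\ln^2n)$. By \eqref{rough}, some $i\in Q_0$ would have $\lambda_i\geq1$, and so $\alpha_i\leq\ln n$. Then \eqref{rich} would leave only $O(\ln n)$ unmatched vertices in $X$. This is impossible, because both sides have equally many unmatched vertices. Hence $Q_0=[q]$.

Now suppose that some $x_0\in X_s$ is unmatched. Some $y\in Y$ is then unmatched too, and its class has $\alpha_i\leq(1+\eta)\ln n$. So \eqref{rich} holds, and (iii) gives
\[
a(X_s)\leq\theta_s:=\frac{n_s}{(1+2\eta)\ln n}.
\]
All but $O(\ln n)$ vertices of $X_s$ are matched, necessarily into $N(x_0)$. With $j=\lceil(1+\eta)\ln n\rceil$, we have
\[
(j+1)(\theta_s+1)=\Bigl(\frac{1+\eta}{1+2\eta}+o(1)\Bigr)n_s.
\]
Thus, for large $n$, the event of Lemma \ref{switch} holds for $x_0$, $S=X_s\setminus\{x_0\}$ and $\theta_s$. The probability that this happens for some $x_0$ is at most $8jne^{-j}=o(1)$. So $M$ is perfect whp, and with it every SM.

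Suppose next that $\Lambda\leq(1-\varepsilon)\ln^2n$. Choose $\eta>0$ with $(1+\eta)^q(1-\varepsilon)<1$. By Lemma \ref{typical}, it suffices to rule out a typical perfect SM for large $n$. In such an SM, \eqref{rough} gives
\[
\alpha_i\geq(1-o(1))\ln n\quad\text{and}\quad\beta(s)\geq(1-o(1))\ln n\qquad\text{for all }i\text{ and }s.
\]
In particular, $\beta_{\max}=O(n/\ln n)$. By (ii),
\[
cn\leq b_i=\sum_sT_{s,\{i\}}\leq\frac{n\beta_i}{\min_s\beta(s)}+o(n),
\]
so $\beta_{\min}=\Omega(\ln n)$. Therefore $n\beta_{\min}/\beta_{\max}=\Omega(\ln^2n)$.

For every nonempty proper $Q$ and every crossing type $s$, this gives $n_s\gamma_{s,Q}=\Omega(\ln^2n)$, and so $T_{s,Q}>0$ by (ii). The classes in $Q$ also hold all vertices whose types lie inside $Q$, so $h\geq1$. Lemma \ref{gap} now applies, and since all $\ell_i$ are zero, there is no gap. Thus $\rho_{\max}\leq(1+\eta)^q\rho_{\min}$. Applying \eqref{compare} to a pair $(s,i)$ that attains $\Lambda$, we get
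\[
(1+\eta)^q\Lambda\geq\frac{\beta(s)}{F(\alpha_i)}\geq\beta(s)\,\alpha_i\geq(1-o(1))\ln^2n.
\]
This contradicts the choice of $\eta$.
\end{proof}

Theorem \ref{classes} shows how much surplus a designer should leave. Up to a constant factor, the worst case is a \emph{chain}. It has $q$ classes of size $b=n/q$ and the $q$ types
\[
\{1\},\ \{1,2\},\ \{2,3\},\ \dots,\ \{q-1,q\}.
\]
For an integer $1\leq h\leq b/2$, the first type has $b-h$ vertices, the last has $b+h$, and any others have $b$. The chain is $\frac1{2q}$-thick. Its Hall surplus is $h$, since each proper initial interval of $[q]$ has surplus $h$, and every other nonempty proper subset has surplus at least $b-h$.

\begin{cor}
Fix $q\geq2$, $c>0$ and $0<\varepsilon<1$, and put
\[
h^*=(n/q)^{\frac{q-2}{q-1}}\,(\ln n)^{\frac2{q-1}}.
\]
\begin{enumerate}
\item[(a)] There is a constant $C'=C'(q,c)$ such that, in every $c$-thick market with $q$ classes and $h\geq C'h^*$, whp every SM is perfect.
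\item[(b)] In the chain, whp every SM is perfect if $h\geq(1+\varepsilon)h^*$, and whp no SM is perfect if $h\leq(1-\varepsilon)h^*$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Number the classes so that $\pi_1\leq\dots\leq\pi_q$. For $Q=\{1,\dots,i\}$ with $i<q$, summing \eqref{scale} over $Q$ gives
\[
h\leq\sum_{s\not\subseteq Q}n_s\frac{\pi(s\cap Q)}{\pi(s)}\leq qn\,\frac{\pi_i}{\pi_{i+1}}.
\]
Hence $\Lambda\geq cn\,\pi_1/\pi_q\geq cn\,(h/(qn))^{q-1}$. This is at least $2\ln^2n$ when $C'$ is large enough, so Theorem \ref{classes} applies.

(b) In the chain, \eqref{scale} is solved by $\pi_i/\pi_{i+1}=h/(b-h)$ for $i\leq q-2$ and $\pi_{q-1}/\pi_q=h/b$. These weights are nondecreasing, so
\[
\Lambda=\frac{b\,\pi_1}{\pi_q}=\frac{h^{q-1}}{(b-h)^{q-2}}.
\]
This increases with $h$. Since $h^*=o(b)$, its value at $h=(1\pm\varepsilon)h^*$ is $((1\pm\varepsilon)^{q-1}+o(1))\ln^2n$. Apply Theorem \ref{classes}.
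\end{proof}

A chain of two languages therefore needs a surplus of about $\ln^2n$ positions, and a chain of three needs about $\sqrt{n/3}\,\ln n$.

\end{document}
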